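# SELF-TUNING MULTISTEP ALGORITHMS: POLYLOGARITHMIC REGRET IN POLYNOMIAL TIME ON ARBITRARY BOUNDED DATA, WITHOUT A STABILITY MARGIN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The optimal filter of a multistep adaptive algorithm is computed from a model of the motion of the true system. We study the price of doing without this model. A deterministic polynomial-time algorithm is constructed for predicting an arbitrary sequence of length $T$ in $[-1,1]$. Its cumulative squared error exceeds that of the best linear filter of order $k$ with $p$ inputs, selected in hindsight, by at most $Cpk\log^6(4pTB)$. The poles of the filter may lie anywhere in the closed unit disc. The number $B$ bounds the inputs, and the gain of the filter at distance about $1/T$ from the unit circle. The bound holds on every subinterval, and the factor $pk$ is necessary. The result is then applied to bounded nonlinear vector fields with known Jacobian and martingale noise. Starting in lock, a slowly moving system is tracked with the error that the linear theory assigns to the best multistep algorithm of given order and bounded peak gain, up to a factor $1+o(1)$ and a polylogarithmic term.

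**RÉSUMÉ:** On construit un algorithme de complexité polynomiale qui prédit toute suite bornée aussi bien que le meilleur filtre linéaire d'ordre donné, à un terme polylogarithmique près. Le gain du filtre est supposé au plus polynomial en l'horizon, et ses pôles sont quelconques dans le disque unité fermé. On applique ce résultat à la poursuite de systèmes lentement variables.

# PART 1: INTRODUCTION, EXAMPLES, AND A PRELIMINARY RESULT.

A multistep adaptive algorithm passes its random vector field through a linear filter before using it to correct the parameter. Benveniste (1987) divided the design of such an algorithm into three problems.

The first is the choice of the vector field. It is governed by the quality criterion $\Delta=V_\theta^{-1}RV_\theta^{-T}$ of Benveniste & Ruget (1982), where $V_\theta$ is the Jacobian of the mean field and $R$ is the covariance of the noise.

The second is the choice of a model for the motion of the true system. The third is the computation of the filter from this model, by means of a Riccati equation. The second problem is the weak point of the method. As that paper acknowledges, a wrong model may have serious effects, and users who know little about the motion usually give up multistep filters.

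This problem disappears if an algorithm can do nearly as well as the best filter chosen after the data have been seen. The excess of its cumulative error is called its *regret*. Slow systems make this difficult, because a good filter then has a long memory. Its poles are close to the unit circle, and in the presence of jitter they are close to unknown points of this circle.

Three groups of papers bear on the question. The first group tunes a gain or a filter recursively (Landau (1976), Benveniste, Métivier & Priouret (1990), Kushner & Yang (1995)). These results are asymptotic, and rest on stationarity or on positive realness.

The second group allows arbitrary data. Least squares methods have regret of order $m\log T$ against filters with $m$ taps (Singer & Feder (1999), Vovk (2001)). A recursive filter can be truncated to this form (Anava & al. (2013)), but $m$ then grows like the inverse of the stability margin. The margin is removed by Hazan, Singh & Zhang (2017) for symmetric transition matrices, and by Marsden & Hazan (2026) under restrictions on the arguments of the eigenvalues. For general complex eigenvalues, Hazan & al. (2018) obtain a bound of order $\sqrt T$ plus a multiple of the energy of the perturbations. Averaging over a grid of all pole configurations gives a small regret, but the grid is exponential in the order.

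The third group assumes a stochastic model. Ghai & al. (2020) and Tsiamis & Pappas (2023) obtain polylogarithmic regret against the Kalman filter, with constants depending on its stability. Rashidinejad, Jiao & Russell (2020) treat long memory when the poles are real. Harchaoui & al. (2015) recover sums of sinusoids in white noise by searching for a filter which reproduces them.

To our knowledge, these works leave open the following questions.

(i) Can an algorithm running in polynomial time have regret polynomial in $k$ and $\log T$, on arbitrary bounded data, against the filters of order $k$ and polynomially bounded gain, with no stability margin and no restriction on the frequencies of the poles?

(ii) Can the tracking error of the optimal multistep algorithm be reached without a model of the motion, after a time not much longer than the memory of that algorithm?

Part 2 answers (i), with a regret linear in $k$. Part 3 answers (ii) for bounded vector fields with known Jacobian and martingale noise. The main new tool is a partition of unity by causal filters, which is constructed in Appendix A.

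## I TWO EXAMPLES.

### I.1 THE PHASE LOCKED LOOP.

A receiver observes $Y_t=a_te^{iS_t}+n_t$. The symbols $a_t$ belong to $\{\pm1,\pm i\}$. The noise is i.i.d., bounded, rotation invariant, and independent of the symbols and the phase. The Costas loop uses the field

$$V_t(\theta)=\tfrac14\operatorname{Im}(Y_t^4e^{-4i\theta}),\tag{1.1}$$

whose mean is $\frac14\sin4(S_t-\theta)$. The phase $S_t$ typically contains a ramp, and several sinusoids or lightly damped oscillations.

### I.2 LINEAR REGRESSION.

Here $Y_t=X_t^TS_t+n_t$. The regressors are i.i.d. and bounded, with known positive definite second moment matrix $\Sigma_X$. The noise is i.i.d., centred and bounded, with variance $\sigma^2>0$. The regressors, the noise and $S$ are mutually independent. The normalized field is

$$V_t(\theta)=\Sigma_X^{-1}X_t(Y_t-X_t^T\theta).\tag{1.2}$$

In both examples the field is approximately $y_t-\theta$ near the true system, where $y_t$ is $S_t$ plus a noise of covariance $\Delta$. When this expression is substituted in a multistep algorithm, its estimate $g_t$ becomes the output of a linear filter

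$$x_{t+1}=Fx_t+Gy_t,\qquad g_t=Hx_t.\tag{1.3}$$

These closed loop filters are the competitors of our algorithm.

## II A PREREQUISITE: RESIDUALS WHICH PASS GIVEN TESTS.

At each time $t=1,\dots,T$ a centre $c_t$ is announced. The algorithm selects $\theta_t\in[c_t-1,c_t+1]$, and then receives a number $v_t$ subject only to

$$|v_t|\le1,\qquad v_t\le0\ \text{ if }\theta_t=c_t+1,\qquad v_t\ge0\ \text{ if }\theta_t=c_t-1.\tag{1.4}$$

For data in $[-1,1]$ one takes $c_t=0$. Moving centres allow growing signals, like the predictive hints of Pai & Zheng (2026).

A *test* is a rule which forms a vector $\varphi_t\in\mathbb R^\nu$ from the past and from $\theta_t$, continuously in $\theta_t$. Fix $\mathcal N$ tests, whose dimensions may differ, and $\epsilon_0>0$. For each test set

$$\Gamma_t=\sum_{s\le t}v_s\varphi_s,\qquad \Sigma_t=\epsilon_0I+\sum_{s\le t}\varphi_s\varphi_s^T,$$

and define

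$$\Phi_t=\sum_{\rm tests}\det(\Sigma_t/\epsilon_0)^{-1/2}\exp\big(\tfrac12\Gamma_t^T\Sigma_t^{-1}\Gamma_t\big).\tag{1.5}$$

Let $\Phi_t^\pm(\theta)$ be the value which $\Phi_t$ would take for $\theta_t=\theta$ and $v_t=\pm1$, and put $\Psi_t=\log(\Phi_t^+/\Phi_t^-)$.

**Selection rule.** If $\Psi_t(c_t+1)\ge0$, take $\theta_t=c_t+1$. Otherwise, if $\Psi_t(c_t-1)\le0$, take $\theta_t=c_t-1$. In the remaining case, find by bisection a point with $|\Psi_t(\theta_t)|\le1/T$.

This is defensive forecasting (Vovk, Takemura & Shafer (2005)), combined with the Gaussian method of mixtures (see de la Peña, Klass & Lai (2004)). Tests depending on the forecast also occur in Foster & Kakade (2006). The following lemma is thus known in substance.

**Lemma 1:** for every test, every $t\le T$ and every $\alpha\in\mathbb R^\nu$,

$$\Big|\sum_{s\le t}v_s\,\alpha^T\varphi_s\Big|^2\le\big(2\log(e\mathcal N)+\log\det(\Sigma_t/\epsilon_0)\big)\,\alpha^T\Sigma_t\alpha.\tag{1.6}$$

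PROOF: each term of (1.5) is the mean of $\exp\sum_{s\le t}\big(v_s\alpha^T\varphi_s-\frac12(\alpha^T\varphi_s)^2\big)$ for $\alpha\sim N(0,\epsilon_0^{-1}I)$. Since $\cosh x\le e^{x^2/2}$, we have $\Phi_t^++\Phi_t^-\le2\Phi_{t-1}$. Convexity in $v_t$ gives

$$\Phi_t\le\tfrac12(\Phi_t^++\Phi_t^-)\big(1+v_t\tanh(\Psi_t/2)\big).$$

By (1.4) and the selection rule, the last factor is at most $1+1/T$. Hence $\Phi_t\le e\mathcal N$. This bounds $\Gamma_t^T\Sigma_t^{-1}\Gamma_t$ for each test, and (1.6) follows from the Cauchy–Schwarz inequality. ∎

# PART 2: SELF-TUNING ON ARBITRARY DATA.

## I THE COMPETITORS AND THE ALGORITHM.

### I.1 THE CLASS OF FILTERS.

After choosing $\theta_t$, the algorithm also receives an input $u_t\in\mathbb R^p$, with $p\ge1$. The designer fixes a horizon $T\ge2$, a largest order $K\le T$, and a number $B\ge1$ which bounds the absolute values of $c_t$ and of the entries of $u_t$. Set

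$$L=\lceil\log_2(4pTB)\rceil,\qquad M=20L,\qquad\rho=e^{-1/T}.\tag{2.1}$$

In this part and in Appendix A, $C$ denotes absolute constants. The letter $z$ denotes the unit *delay*.

**Definition:** let $1\le k\le K$. A real filter

$$x_{t+1}=Fx_t+Gu_t,\qquad g_t=Hx_t,\qquad x_t\in\mathbb R^k,\quad t\ge t_0,\tag{2.2}$$

is *admissible of order $k$* if the spectral radius of $F$ is at most 1, and every entry of

$$H(I-zF)^{-1}\,(x_{t_0},\,G)\tag{2.3}$$

has modulus at most $B$ on $|z|=\rho$.

Multiple poles and poles on the unit circle are allowed. If the free response and the impulse response grow at most like a fixed power of time, then $B$ can be taken polynomial in $T$.

### I.2 THE ALGORITHM.

Let $\tau_*$ be the least power of two which is at least $4KTM^2$. A *band* is a pair $(N,I)$, where

$$N=4M\tau,\quad\tau\in\{1,2,4,\dots,\tau_*\},\qquad I=\{jm,\dots,jm+2m-1\}\bmod N.$$

Here $m$ is a power of two not exceeding $72KM^3$, and $j$ is an integer with $0\le jm<N$. Any $\mu$ consecutive residues modulo $N$, with $1\le\mu\le36KM^3$, belong to a band with $|I|\le4\mu$.

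For each starting time $t_0$, define a signal with $p+2$ components by

$$w_t=\big(1_{t=t_0},\ u_{t-1}1_{t>t_0},\ \theta_t1_{t\ge t_0}\big),$$

and form its sliding Fourier transforms

$$\widehat w_t(N,j)=\frac1N\sum_{s=0}^{N-1}\big(\rho e^{2\pi ij/N}\big)^{-s}w_{t-s}.\tag{2.4}$$

Only lags $s<T$ contribute, so every entry has modulus at most $2eB$.

There is one test for each starting time and each band. Its vector $\varphi_t$ lists the real and imaginary parts of $\widehat w_t(N,j)$ for $j\in I$. **The algorithm is the selection rule of Part 1 for these tests, with $\epsilon_0=2^{-M}$.**

We have $\mathcal N\le2^{CL}$ and $\nu=2(p+2)|I|$. By Hadamard's inequality, (1.6) becomes

$$\Big|\sum_{t=t_0}^{t_1}v_t\,\alpha^T\varphi_t\Big|^2\le Cp|I|L\Big(2^{-M}|\alpha|^2+\sum_{t=t_0}^{t_1}(\alpha^T\varphi_t)^2\Big).\tag{2.5}$$

### I.3 WHY THE OUTPUTS OF THE ALGORITHM ARE FILTERED.

Take a filter $g=(P/q)u$ and put $d=g-\theta$. We would like $v$ to be almost uncorrelated with $d$, but $d$ depends nonlinearly on the unknown polynomial $q$. The signal $qd=Pu-q\theta$ is linear in the unknown coefficients, as in Landau's output error method. However, multiplication by $q$ can distort norms enormously.

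We shall write $1\approx\sum_a\chi_a$, where each $\chi_a$ is a bounded causal filter divisible by $q$. Each piece $\chi_ad$ is then controlled by the norm of $d$. We also arrange that each piece is almost a linear combination of the entries of a single test.

## II MAIN THEOREMS.

We write $\|\cdot\|_\infty$ for the maximum modulus on the unit circle.

**Theorem 1: a causal partition of unity.**
Let $q(z)=\prod_{i=1}^k(1-\lambda_iz)$, with $1\le k\le K$ and $|\lambda_i|\le\rho$, and put $\varepsilon=16k2^{-M}$. There are at most $CkL$ rational functions $\chi_a$, without poles in the closed unit disc, and bands $(N_a,I_a)$, with the following properties.

(i) On the unit circle, $|1-\sum_a\chi_a|\le\varepsilon$ and $\sum_a|\chi_a|^2\le CL$.

(ii) $\sum_a|I_a|\le CkL^4$.

(iii) Let $A=P/q$ with $\deg P\le k$. The Taylor coefficients $f_s$ of $f=\chi_aA$ satisfy, for all $s\ge0$,

$$\Big|f_s-\frac{1_{s<N_a}}{N_a}\sum_{j\in I_a}f(\zeta^j)\zeta^{-js}\Big|\le\varepsilon\|A\|_\infty,\qquad\zeta=e^{2\pi i/N_a}.\tag{2.6}$$

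PROOF: see Appendix A.

**Theorem 2: the basic inequality.**
Let the data satisfy (1.4) and the bounds of I.1. Then, for all $1\le t_0\le t_1\le T$ and every admissible filter of order $k$ with scalar output started at $t_0$,

$$\Big|\sum_{t=t_0}^{t_1}v_t(g_t-\theta_t)\Big|^2\le CpkL^6\Big(1+\sum_{t=t_0}^{t_1}(g_t-\theta_t)^2\Big).\tag{2.7}$$

The algorithm uses at most $Cp^2K^2T^2L^8$ real operations per step, an exponential or a logarithm being counted as one operation.

PROOF: let $A_0,\dots,A_p$ be the entries of (2.3), and put $A_{p+1}=-1$. For $t\ge t_0$,

$$d:=g-\theta=\sum_{\ell=0}^{p+1}A_\ell(z)\,w^\ell.$$

Set $d_t=0$ for $t<t_0$. Apply Theorem 1 to $q(z)=\det(I-\rho zF)$. By Cramer's rule, each $A_\ell(\rho z)$ has the form $P/q$ with $\deg P\le k$. Its modulus on the unit circle is at most $B$.

Define $d^a=\chi_a(z/\rho)\,d$. Thus $(\rho^td_t^a)$ is the response of $\chi_a$ to $(\rho^td_t)$. Since $\chi_a$ is causal, we may set $d_t=0$ for $t>t_1$ without changing $d^a$ up to time $t_1$. Parseval's identity and property (i) give

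$$\sum_a\sum_{t=t_0}^{t_1}|d_t^a|^2\le CL\sum_{t=t_0}^{t_1}d_t^2.\tag{2.8}$$

Next put $f^{a\ell}(z)=\chi_a(z)A_\ell(\rho z)$, so that

$$d_t^a=\sum_\ell\sum_{s<T}f_s^{a\ell}\rho^{-s}w_{t-s}^\ell.$$

Replace the coefficients by their approximations (2.6). The result is

$$\sum_\ell\sum_{j\in I_a}f^{a\ell}(\zeta^j)\,\widehat w_t^\ell(N_a,j).$$

Its real part has the form $\alpha_a^T\varphi_t^a$, where $\varphi^a$ is the test $(t_0,N_a,I_a)$ and $|\alpha_a|^2\le CpB^2L|I_a|$. The error satisfies

$$|\operatorname{Re}d_t^a-\alpha_a^T\varphi_t^a|\le2e(p+2)TB^2\varepsilon\le C2^{2L-M}.\tag{2.9}$$

The same bound holds for $|d_t-\sum_ad_t^a|$, because by (i) the Taylor coefficients of $(1-\sum_a\chi_a)A_\ell(\rho z)$ have modulus at most $\varepsilon B$.

Since $M=20L$, the sum of all these errors over $a$ and $t$ is at most $C$. So is $2^{-M}\sum_a|\alpha_a|^2$. Now (2.5) and the Cauchy–Schwarz inequality in $a$ give

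$$\Big|\sum_tv_td_t\Big|\le C+\Big(CpL\sum_a|I_a|\Big)^{1/2}\Big(C+2\sum_a\sum_t|d_t^a|^2\Big)^{1/2}.$$

Property (ii) and (2.8) yield (2.7).

It remains to count the operations. The transforms (2.4) are updated recursively. With rank-one updates of $\Sigma_t^{-1}$ and $\det\Sigma_t$, one test costs $C\nu^2$ operations per evaluation. Summing over the tests gives at most $Cp^2K^2T^2L^7$. The entries of $\varphi_t$ are bounded by $2eB$ and are affine in $\theta_t$ with slope at most 1. Also $\Sigma_t\succeq2^{-M}I$. Hence the logarithm of each term of (1.5) has derivative at most $2^{CL}$ in modulus, and the same follows for $\Psi_t$. Thus $CL$ bisection steps suffice. ∎

For a parameter in $\mathbb R^n$ we run one copy of the algorithm for each coordinate, all with the same input. We write $Q_t=c_t+[-1,1]^n$.

**Theorem 3: the regret.**
Assume the bounds of I.1. Statements (i) and (ii) hold on every interval $[t_0,t_1]$, for every admissible filter of order $k$ started at $t_0$.

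(i) Let $y_t\in Q_t$ be arbitrary, and use $v_t=(y_t-\theta_t)/2$. Then

$$\sum_{t=t_0}^{t_1}|y_t-\theta_t|^2\le\sum_{t=t_0}^{t_1}|y_t-g_t|^2+CnpkL^6.\tag{2.10}$$

(ii) Let $\ell_t$ be arbitrary differentiable $\mu$-strongly convex functions on $Q_t$, with $0<\mu\le1$ and partial derivatives bounded by 1. Use $v_t=-\nabla\ell_t(\theta_t)$, replacing by zero the coordinates which violate (1.4). If $g_t\in Q_t$ throughout the interval, then

$$\sum_{t=t_0}^{t_1}\big(\ell_t(\theta_t)-\ell_t(g_t)\big)\le CnpkL^6/\mu.$$

(iii) Let $n=1$, $pk<T$ and $B\ge k$. For any deterministic algorithm there are data, as in (i), on which its regret against an admissible filter of order $k$ is at least $pk$.

PROOF: put $\Lambda=CpkL^6$, and let $D=\sum_t(g_t-\theta_t)^2$ for one coordinate. In (i), this coordinate contributes

$$4\sum_tv_t(g_t-\theta_t)-D\le4\sqrt{\Lambda(1+D)}-D\le4\Lambda+1.$$

In (ii), the replacement by zero can only increase $v_t^T(g_t-\theta_t)$, because $g_t\in Q_t$. By strong convexity, each coordinate contributes at most

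$$\sqrt{\Lambda(1+D)}-\mu D/2\le\Lambda/(2\mu)+\mu/2.$$

For (iii), take $c_t=0$, and let input $\ell$ be a unit impulse at time $(\ell-1)k+1$. For $2\le t\le pk+1$ choose $y_t=\pm1$ with $|y_t-\theta_t|\ge1$. At other times put $y_t=0$. A shift register of length $k$ reproduces $y$ exactly, if column $\ell$ of $G$ holds the $k$ values which follow impulse $\ell$. Its gains are at most $k$. ∎

**Comments:** the data may depend on the previous outputs of the algorithm, and the competing filter may depend on the whole record. The order $k$ need not be known, since one may take $K=T$. By (iii), the bound for a scalar output is optimal up to the logarithmic factor.

# PART 3: TRACKING WITHOUT A MODEL OF THE MOTION.

## I THE MODEL.

Let $(\mathcal F_t)$ be a filtration. The true system $S_t\in\mathbb R^n$ is $\mathcal F_t$-measurable, and the field $V_t(\cdot)$ is $\mathcal F_{t+1}$-measurable. We use the algorithm of Theorem 3(i), with $p=n$ and $u_t=y_t$. For a linear field $V_t(\theta)=y_t-\theta$, nothing more is needed.

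A nonlinear field is first normalized by the inverse of its Jacobian, which is assumed known. The requirements on the normalized field are as follows.

**Assumption 1:** there are a constant $C_1\ge1$ and a matrix function $\Delta(\cdot)$ such that, for every $\mathcal F_t$-measurable $\theta$,

$$|V_t(\theta)|\le\tfrac12,\qquad\big|E(V_t(\theta)\mid\mathcal F_t)-(S_t-\theta)\big|\le C_1|S_t-\theta|^2,$$

$$\operatorname{cov}(V_t(\theta)\mid\mathcal F_t)\preceq(1+C_1|S_t-\theta|)\,\Delta(S_t).$$

For a bounded field, the constant $\frac12$ only fixes the unit of the parameter. The matrix $\Delta$ is the quality criterion. The field may be discontinuous in $\theta$.

**Assumption 2:** the whole trajectory $(S_t)$ is $\mathcal F_1$-measurable, $B\ge T$, and

$$|S_1|\le\frac1{4C_1},\qquad|S_{t+1}-S_t|\le L^{-6}.$$

The motion is therefore not influenced by the noise, and the origin is an initial estimate in lock. The law of the motion is otherwise arbitrary.

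**The tracker.** A one-step algorithm with a fixed gain supplies the centres:

$$c_1=0,\qquad c_{t+1}=c_t+L^{-4}V_t(c_t).\tag{3.1}$$

The estimate $\hat\theta_t$ is the projection of $\theta_t$ on the ball of centre $c_t$ and radius $1/L$. The algorithm of Part 2 then receives

$$y_t=\hat\theta_t+V_t(\hat\theta_t).\tag{3.2}$$

We have $y_t\in Q_t$ and $|c_t|,|y_t|\le B$, so Theorem 3 applies to every realization.

**The benchmark.** Consider a filter (1.3) with deterministic matrices, started at $t_0$ from an $\mathcal F_1$-measurable state. Let $h_s=HF^{s-1}G$, and let $\bar g$ be its output for the noiseless input $S$. The linear theory assigns to this filter the bias plus variance

$$\mathcal E=\sum_{t=t_0}^{t_1}E\Big[|\bar g_t-S_t|^2+\sum_{s=t_0}^{t-1}\operatorname{Tr}\big(h_{t-s}\Delta(S_s)h_{t-s}^T\big)\Big].\tag{3.3}$$

Its *peak gain* is $\sup_{|z|<1}\|H(I-zF)^{-1}G\|$.

## II MAIN THEOREMS.

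The interval $[t_0,t_1]$ is arbitrary and deterministic.

**Theorem 4: linear fields, at any speed.**
Suppose that $E(y_t\mid\mathcal F_t)=S_t$, that $c_t$ is $\mathcal F_t$-measurable, and that the data satisfy the bounds of Theorem 3(i). For every admissible filter of order $k$ whose matrices and initial state are $\mathcal F_{t_0}$-measurable,

$$E\sum_{t=t_0}^{t_1}|\theta_t-S_t|^2\le E\sum_{t=t_0}^{t_1}|g_t-S_t|^2+Cn^2kL^6.$$

PROOF: both $\theta_t$ and $g_t$ are $\mathcal F_t$-measurable. Take expectations in (2.10), and subtract $\sum_tE|y_t-S_t|^2$ from both sides. ∎

This theorem also controls transients. After an abrupt change at time $t_0$, the competitor may be restarted from the correct state with a new filter, although the algorithm is not told of the change.

**Theorem 5: nonlinear fields.**
Under Assumptions 1 and 2, for every filter as in (3.3) which is almost surely admissible of order $k$ and has peak gain at most $b$,

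$$\Big(E\sum_{t=t_0}^{t_1}|\hat\theta_t-S_t|^2\Big)^{1/2}\le\Big(1+\frac{C'}L\Big)\sqrt{\mathcal E}+C'\sqrt k\,L^3.\tag{3.4}$$

The constant $C'$ depends only on $n$, $C_1$ and $b$.

PROOF: see Appendix B.

We now compare the tracker with a designer who knows the model. Let

$$Z_{t+1}=F_*Z_t+U_t,\qquad S_t=H_*Z_t,\qquad Z_1=0,\tag{3.5}$$

where $Z_t\in\mathbb R^k$, $k\le K$, and the $U_t$ are centred and uncorrelated, with covariance $Q$. For a constant $\Delta$, the Riccati equation is

$$P_Z=F_*P_ZF_*^T+Q-G(\Delta+P)G^T,\tag{3.6}$$

where $P=H_*P_ZH_*^T$ and $G=F_*P_ZH_*^T(\Delta+P)^{-1}$.

**Theorem 6: the Riccati value is reached without the model.**
Let Assumptions 1 and 2 hold with a constant positive definite $\Delta$, and let $S$ obey (3.5). Suppose that (3.6) has a solution $P_Z\succeq0$ with $P\preceq I$, for which $F=F_*-GH_*$ has spectral radius less than 1. Then

$$\Big(\frac1TE\sum_{t=1}^T|\hat\theta_t-S_t|^2\Big)^{1/2}\le\Big(1+\frac{C'}L\Big)\sqrt{\operatorname{Tr}P}+C'L^3\sqrt{\frac kT},\tag{3.7}$$

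where $C'$ depends only on $n$, $C_1$ and $\Delta$.

PROOF: use the filter $(F,G,H_*)$, started from zero. Equation (3.6) can be written

$$P_Z=FP_ZF^T+Q+G\Delta G^T.$$

Drive the filter by $S$ plus an independent white noise of covariance $\Delta$. The covariance of its state error starts from zero and follows the corresponding Lyapunov recursion, so it stays below $P_Z$. Hence $\mathcal E\le T\operatorname{Tr}P$.

For $|\zeta|=1$ outside the spectrum of $F_*$, put $W=H_*(\zeta I-F_*)^{-1}$. The return difference identity (Anderson & Moore (1979), chapter 4) states that

$$(I+WG)(\Delta+P)(I+WG)^*=\Delta+WQW^*\succeq\Delta.$$

Moreover $H_*(\zeta I-F)^{-1}G=I-(I+WG)^{-1}$. By continuity and the maximum principle, the peak gain is at most

$$b=1+\big(\|\Delta^{-1}\|(\|\Delta\|+1)\big)^{1/2}.$$

If $b\le B$, the filter is admissible and Theorem 5 applies. Otherwise $T<b$, and (3.7) follows from $|\hat\theta_t-S_t|\le2T$. ∎

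## III RETURN TO THE EXAMPLES.

Take $B=4T^2$, so that $L$ is of order $\log T$. After a change of unit, the field (1.1) satisfies Assumption 1. So does (1.2), if the prediction error is clipped at a level which is inactive near the true system. In the original units its criterion is $\Delta=\sigma^2\Sigma_X^{-1}$.

**Offset and jitter.** Let the phase be

$$S_t=s_0+s_1t+\sum_{j=1}^ma_j\cos(\omega_jt+\phi_j),\qquad|s_1|+\sum_j|a_j\omega_j|\le L^{-6},$$

with $|S_1|\le1/(4C_1)$ and $2m+2\le K$. This is the free response of an admissible filter of order $2m+2$ with $G=0$, for which $\mathcal E=0$. By Theorem 5, the expected squared error *summed over the whole horizon* is $O((m+1)\log^6T)$. The frequencies are unknown, and they may be arbitrarily close to each other.

**Random motions.** By (3.7), the mean square error is at most $(1+o(1))\operatorname{Tr}P$ as soon as

$$\frac{T\operatorname{Tr}P}{k\log^6T}\to\infty.$$

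For a nondegenerate random walk with bounded steps of order $\gamma$ satisfying Assumption 2, $\operatorname{Tr}P$ is of order $\gamma$ and the optimal algorithm has a memory of order $1/\gamma$. The horizon therefore needs to exceed this memory only by a polylogarithmic factor. Theorem 6 applies equally to lightly damped jitter, with a constant independent of its frequency and damping.

## IV CONSEQUENCES FOR THE DESIGN.

Under the assumptions above, the three design problems take the following form.

**Step 1: the field.** It is still selected by its quality criterion, since (3.3) depends on the field only through $\Delta$ and increases with $\Delta$.

**Step 2: the model.** It is replaced by the choice of $K$ and $B$. A generous $K$ costs computing time only, and $B$ enters through its logarithm.

**Step 3: the filter.** No Riccati equation has to be solved. When a reliable model is available, a fixed filter of course remains much cheaper.

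# CONCLUSION.

On arbitrary bounded data, one polynomial-time algorithm competes with all admissible filters of order $k$, with a regret which is linear in $k$ and polylogarithmic in the horizon and the gain. This removes the need for a prior model of the motion in the tracking problems of Part 3.

Some limits remain. The exponent 6 and the constants have not been optimized, and the operation count is far above that of a practical loop. The horizon is assumed known. Theorems 5 and 6 need a known Jacobian and martingale noise, so they do not cover the dependent noise of a dispersive channel.

# APPENDIX A: THE PARTITION OF UNITY, PROOF OF THEOREM 1.

We place a notch at each zero of $q$, and make the notches narrower by successive factors of two. A causal notch which is very close to 1 away from its centre must overshoot. The main point is to spread these overshoots according to the local density of the zeros, so that their product stays bounded. Analytic partitions of unity go back to work such as Jones (1983); the construction below is elementary and does not use those results.

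Write $\lambda_i=|\lambda_i|e^{-\mathrm i\omega_i}$, with $\omega_i=0$ if $\lambda_i=0$, and put $\sigma_i=1-\lambda_iz$. Distances between angles are measured on the circle. Arcs are closed, and may be the whole circle. For $z=Re^{\mathrm i\omega}$ with $R\ge0$,

$$|\sigma_i|\ge\operatorname{dist}(\omega,\omega_i)/\pi.\tag{A.1}$$

Indeed $|1-re^{\mathrm i\phi}|$ is at least $|\sin\phi|$ for $|\phi|\le\pi/2$, and at least 1 for $\pi/2\le|\phi|\le\pi$.

**Step 1: choice of the widths.** Fix $\tau\ge1$ and put $D=M^2/\tau$. Let $\eta_i=\eta_{i,\tau}$ be the least $\eta$ among $D,2D,4D,\dots$ such that

$$\#\{j:\operatorname{dist}(\omega_j,\omega_i)\le\eta\}\le\eta/D.\tag{A.2}$$

Then $D\le\eta_i\le2kD$, and the $\eta_i$ take at most $2+\log_2k\le L$ different values. By minimality, the arc of centre $\omega_i$ and radius $\eta_i$ contains at least $\eta_i/(2D)$ of the $\omega_j$, counted with multiplicity.

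Select disjoint arcs from this family greedily, in order of decreasing radius. The selected radii have sum at most $2kD$. Every arc of the family meets a selected arc at least as large. Let $U_\tau$ be the union of the arcs of centre $\omega_i$ and radius $7\eta_i$. It is covered by the ninefold enlargements of the selected arcs, so that

$$|U_\tau|\le36kM^2/\tau.\tag{A.3}$$

**Step 2: the notches.** Put $x_i=(1+\sigma_i/\eta_i)^{-1}$ and

$$\beta_{i,\tau}=1-\frac{x_i^M}{1+\tau\sigma_i}=\frac{\tau\sigma_i}{1+\tau\sigma_i}\,(1+E_i),\tag{A.4}$$

where

$$E_i=\frac{1-x_i^M}{\tau\sigma_i}=\frac{x_i+\dots+x_i^M}{\tau\eta_i}.$$

On the disc $|z|\le1+1/(2\tau)$ we have $\operatorname{Re}\sigma_i\ge-1/(2\tau)$. Thus $\beta_{i,\tau}/\sigma_i$ is holomorphic there. Also $|x_i|^j\le(1-1/(2M^2))^{-M}\le2$ for $j\le M$. Consequently

$$|E_i|\le\min\Big(\frac{2M}{\tau\eta_i},\ \frac3{\tau|\sigma_i|}\Big).\tag{A.5}$$

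On the unit circle, $\operatorname{Re}\sigma_i\ge1-\rho\ge1/(2T)$. Together with (A.1), this gives $|x_i|\le\frac12$ outside the arc of radius $7\eta_i$. Hence

$$|1-\beta_{i,\tau}(e^{\mathrm i\omega})|\le2^{-M}\quad\text{if }\operatorname{dist}(\omega,\omega_i)\ge7\eta_i.\tag{A.6}$$

For $\tau=\tau_*$ we have $\eta_i\le1/(2T)\le\operatorname{Re}\sigma_i$, so the bound in (A.6) holds on the whole circle.

**Step 3: products of notches are bounded.** We first show that

$$\sum_i|E_i(z)|\le\tfrac14\qquad\text{for }|z|\le1+1/(2\tau).\tag{A.7}$$

Let $\omega=\arg z$. Fix one value $\eta$ of the widths and an integer $j\ge0$. The angles at a distance in $[j\eta,(j+1)\eta)$ from $\omega$ lie in two arcs of length at most $\eta$. By (A.2), these two arcs contain at most $2\eta\tau/M^2$ of the $\omega_i$ having width $\eta$.

By (A.1) and (A.5), these indices contribute at most $4/M$ if $j=0$, and at most $6\pi/(jM^2)$ if $j\ge1$. At most $k$ values of $j$ occur. The width $\eta$ therefore contributes at most

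$$\frac4M+\frac{6\pi(1+\log k)}{M^2}\le\frac5M.$$

There are at most $L=M/20$ widths, which proves (A.7).

Now introduce the Blaschke factors $\psi_i=(z-\bar\lambda_i)/\sigma_i$, and put $r=1+1/\tau$. Then

$$\frac{\tau\sigma_i}{1+\tau\sigma_i}\,\psi_i=\frac{z-\bar\lambda_i}{r-\lambda_iz}.$$

This has modulus at most 1 when $1\le|z|=R\le1+1/(2\tau)$. To see it, put $l=|\lambda_i|$ and $\phi=\arg z-\omega_i$. Then

$$|z-\bar\lambda_i|^2=(R-l)^2+2lR(1-\cos\phi),$$

$$|r-\lambda_iz|^2=(r-lR)^2+2rlR(1-\cos\phi),$$

and $0\le R-l\le r-lR$ because $(R-1)(1+l)\le1/\tau$. On this annulus we therefore have

$$|\beta_{i,\tau}\psi_i|\le1+|E_i|.\tag{A.8}$$

Call a *mixed product* any product, over a subset of the indices $i$, of one factor $\beta_{i,\tau}$ or $\beta_{i,2\tau}$ per index. On the unit circle $|\psi_i|=1$. By (A.7) and (A.8), used at both scales, every mixed product $\Pi$ satisfies

$$\|\Pi\|_\infty\le e^{1/2}<2.\tag{A.9}$$

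Let $A=P/q$ with $\deg P\le k$. The function $A/\prod_i\psi_i=P/\prod_i(z-\bar\lambda_i)$ is holomorphic on $|z|\ge1$, including infinity. The maximum principle gives the classical Bernstein–Walsh bound $|A|\le\|A\|_\infty\prod_i|\psi_i|$ there.

If $\Pi$ is a mixed product containing all $k$ indices, it cancels the denominator $q$. Thus $\Pi A$ is holomorphic on $|z|\le R_\tau:=1+1/(4\tau)$, and (A.7) and (A.8) give

$$|\Pi A|\le2\|A\|_\infty\qquad\text{on }|z|=R_\tau.\tag{A.10}$$

**Step 4: the pieces.** Put $\Pi_\tau=\prod_i\beta_{i,\tau}$. Then

$$\Pi_{\tau_*}=\Pi_1+\sum_{\tau=1,2,4,\dots,\tau_*/2}(\Pi_{2\tau}-\Pi_\tau).\tag{A.11}$$

This sum has at most $CL$ terms. By telescoping, (A.9) and the last sentence of Step 2 give $\|1-\Pi_{\tau_*}\|_\infty\le2k2^{-M}\le\varepsilon$.

Fix $\tau$ in the sum. The set $U_\tau\cup U_{2\tau}$ has at most $k$ connected components $U^a$. Assign each index $i$ to the component containing $\omega_i$. Both arcs belonging to $i$ lie in that component.

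Pass from $\Pi_\tau$ to $\Pi_{2\tau}$ by changing the factors one component at a time. Let $\chi_a$ be the increment produced by $U^a$. It is a difference of two mixed products containing all the indices, so

$$\|\chi_a\|_\infty\le4,\qquad|\chi_aA|\le4\|A\|_\infty\quad\text{on }|z|=R_\tau.\tag{A.12}$$

On the unit circle outside $U^a$, the product of the factors assigned to $U^a$ is within $2k2^{-M}$ of 1 at either scale, by (A.6) and (A.9). The product of the other factors has modulus at most 2. Hence

$$|\chi_a|\le8k2^{-M}\qquad\text{on the unit circle outside }U^a.\tag{A.13}$$

We add the piece $\chi_0=\Pi_1$, with $\tau=1$ and with $U^0$ equal to the whole circle. It also satisfies (A.12).

There are at most $CkL$ pieces, and their sum is $\Pi_{\tau_*}$. The components belonging to one term of (A.11) are disjoint, so that term contributes at most $16+k(8k2^{-M})^2\le17$ to $\sum_a|\chi_a|^2$. This proves (i).

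**Step 5: the bands.** For a piece of scale $\tau$, put $N_a=N=4M\tau$. The indices $j$ with $2\pi j/N\in U^a$ lie among $\mu_a=1+\lfloor N|U^a|/2\pi\rfloor$ consecutive residues. By (A.3), for one term of (A.11),

$$\sum_a\mu_a\le k+\frac{4M\tau}{2\pi}\cdot\frac{54kM^2}\tau\le36kM^3.$$

The last bound also holds for $\chi_0$. Choose a band containing these residues, with $|I_a|\le4\mu_a$. Summing over the scales proves (ii).

Finally let $f=\chi_aA$. Cauchy's estimate and (A.12) give $|f_s|\le4\|A\|_\infty R_\tau^{-s}$. Since $R_\tau^N\ge2^M$, this proves (2.6) for $s\ge N$. For $s<N$,

$$\frac1N\sum_{j=0}^{N-1}f(\zeta^j)\zeta^{-js}=f_s+\sum_{m\ge1}f_{s+mN}.$$

The last sum has modulus at most $8\cdot2^{-M}\|A\|_\infty$. By (A.13), deleting the terms $j\notin I_a$ changes the left side by at most $8k2^{-M}\|A\|_\infty$. This proves (iii). ∎

# APPENDIX B: NONLINEAR FIELDS, PROOF OF THEOREM 5.

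Here $C$ may depend on $n$, $C_1$ and $b$. Put $\delta=1/L$, $\kappa=L^{-4}$ and $r_0=1/(4C_1)$. We may assume that $L$ exceeds any given constant. Otherwise $T\le2^L$ is bounded, and (3.4) follows from $|\hat\theta_t-S_t|\le2T$.

**Step 1: the centres stay in lock.** Put $e_t=c_t-S_t$, and call $t$ *bad* if $|e_t|>\delta$. We claim that

$$\sum_{t\le T}E\big[(1+|e_t|^4)1_{t\text{ bad}}\big]\le CL^5.\tag{B.1}$$

Let $\xi_t'=V_t(c_t)-E(V_t(c_t)\mid\mathcal F_t)$. Define $m_1=0$ and $m_{t+1}=(1-\kappa)m_t+\kappa\xi_t'$. We have $|\xi_t'|\le1$, and the squared weights in $m_t$ have sum at most $\kappa$. By Azuma's inequality in each coordinate, the event $\Omega=\{\max_t|m_t|\le\delta/8\}$ satisfies

$$\Pr(\Omega^c)\le2nT\exp(-L^2/(128n)).$$

Since $|e_t|\le2T$ and $T\le2^L$, the event $\Omega^c$ contributes at most $C$ to (B.1).

On $\Omega$, put $f_t=e_t-m_t$. Assumptions 1 and 2 give

$$|f_{t+1}|\le(1-\kappa)|f_t|+\kappa C_1(|f_t|+\delta/8)^2+L^{-6}.$$

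Take $L$ so large that $\delta\le r_0$ and $L^{-6}\le\kappa\delta/16$. If $|f_t|\le r_0$, then

$$|f_{t+1}|\le(1-\kappa/2)|f_t|+\kappa\delta/8\le r_0.$$

By induction, $|e_t|\le r_0(1-\kappa/2)^{t-1}+3\delta/8$. Thus on $\Omega$ there are at most $CL^5$ bad times, and $|e_t|\le1$ throughout. This proves (B.1).

**Step 2: linearization.** For a random sequence $X$, write $\|X\|^2=E\sum_{t=t_0}^{t_1}|X_t|^2$. By (3.2) and Assumption 1,

$$y_t=S_t+r_t+\xi_t,\qquad E(\xi_t\mid\mathcal F_t)=0,\qquad|r_t|\le C_1|\hat\theta_t-S_t|^2,$$

where $r_t$ is $\mathcal F_t$-measurable.

If $t$ is not bad, $S_t$ belongs to the ball on which we project. Then $|\hat\theta_t-S_t|\le\min(2\delta,|\theta_t-S_t|)$. If $t$ is bad, $|\hat\theta_t-S_t|\le2|e_t|$. Hence (B.1) gives

$$\|\hat\theta-S\|\le\|\theta-S\|+CL^{5/2},\qquad\|r\|\le C\delta\|\hat\theta-S\|+CL^{5/2}.\tag{B.2}$$

**Step 3: comparison with the filter.** Let $g$ be the output of the competing filter for the input $y$. Both $g_t$ and $\theta_t$ are $\mathcal F_t$-measurable. Taking expectations in (2.10) and subtracting $\|\xi\|^2$, we obtain

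$$\|\theta-S-r\|^2\le\|g-S-r\|^2+CkL^6.$$

Therefore

$$\|\theta-S\|\le\|g-S\|+2\|r\|+C\sqrt k\,L^3.\tag{B.3}$$

Now $g=\bar g+h*\xi+h*r$, the convolutions starting at $t_0$. By Parseval's identity, $\|h*r\|\le b\|r\|$ and $\sum_s\operatorname{Tr}(h_sh_s^T)\le nb^2$.

The sequence $\bar g-S$ is $\mathcal F_1$-measurable, so it is orthogonal to $h*\xi$. The $\xi_s$ are mutually orthogonal. Their conditional covariance is at most $(1+2C_1\delta)\Delta(S_s)$ if $s$ is not bad, and at most $I$ in any case. With (B.1), this gives

$$\|\bar g-S+h*\xi\|^2\le(1+C\delta)\mathcal E+CL^5.\tag{B.4}$$

Combining (B.2), (B.3) and (B.4),

$$\|\hat\theta-S\|\le(1+C\delta)\sqrt{\mathcal E}+C\delta\|\hat\theta-S\|+C\sqrt k\,L^3.$$

For large $L$ the second term on the right can be absorbed in the left side, which gives (3.4). ∎
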